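\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\proofofref}{}
\newproof{zproofof}{Proof of \proofofref}
\newenvironment{proofof}[1]
 {\renewcommand{\proofofref}{#1}\zproofof}
 {\endzproofof}

\begin{document}

\begin{frontmatter}

\title{A Short Proof for the Frequency of Convergent Games with a Unique Pure Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Drawing the payoffs of a game with $n\geq2$ players and $m\geq2$ strategies each i.i.d.\ from a continuous distribution, we let the players best-respond in a fixed cyclic order. Wiese and Heinrich found the probability that play converges to one and the same pure strategy Nash equilibrium from every initial profile. We give a short, self-contained proof of their formula, in the form $(r^n-1)/(1-m^{-n})$ with $r=1+(m-1)/m^n$. Their row and column eliminations are replaced by one use of Cramer's rule and a product over the $n$-th roots of unity. A matrix version of the argument extends the formula to players with unequal numbers of strategies.
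\end{abstract}

\begin{keyword}
Pure Nash equilibrium \sep best-response dynamics \sep random games \sep de Bruijn graph

\MSC 91A10 \sep 91A06
\end{keyword}

\end{frontmatter}

\section{Introduction}
A profile of pure strategies in a normal-form game is a \emph{pure strategy Nash equilibrium} (PSNE) if nobody can gain by deviating alone. A game need not have a PSNE, and players who adjust their strategies one at a time need not find one that exists.

Suppose that players $1,2,\dots,n,1,2,\dots$ take turns, each switching to a best response to the current strategies of the others. This is the \emph{clockwork} best-response dynamic. A game is \emph{convergent} if, from every initial profile, play is eventually constant. The final profile is then a PSNE. Wiese and Heinrich \cite{WH} sort games into three classes:
\begin{itemize}
\item Type A: the game is convergent and has exactly one PSNE.
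\item Type B: the game is convergent and has at least two PSNEs.
\item Type C: from some initial profile, play never settles.
\end{itemize}

Their main theorem is an exact formula for the frequency of Type A games among random $n$-player, $m$-strategy games. We give a simpler proof of it.

\subsection{Related Work}
We restrict attention to payoffs that are i.i.d.\ and continuously distributed. Goldberg et al.\ \cite{KG} and Dresher \cite{MD} studied the probability that a PSNE exists. Pangallo et al.\ \cite{MP} counted $2$-player games by their PSNEs and best-response cycles, and Karelas et al.\ \cite{KLZ} analysed these cycles in large $2$-player games. Heinrich et al.\ \cite{H} bounded the probability that the $n$-player clockwork dynamic converges from a single initial profile.

The only earlier proof of the Type A formula for general $n$ that we know is that of Wiese and Heinrich \cite{WH}; we refer to the arXiv version. They represent the game by an $n$-partite graph and use the matrix-tree theorem to express the frequency as a determinant. To evaluate it, they take iterated Schur complements, describe the resulting matrix entry by entry, reduce it to order $n-1$ by an algorithm of row and column operations, and carry out two further eliminations.

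We keep their graph and their reduction to a determinant. Our other tools are also known. The directed matrix-tree theorem is due to Tutte \cite{T}, and we include its standard proof by multilinearity. Grigorchuk et al.\ \cite{GLN} computed the spectra of spider-web graphs by writing them as tensor products of a cycle and a de Bruijn graph, and we use the same decomposition. The spectrum of the de Bruijn graph is familiar from the enumeration of de Bruijn sequences (Stanley \cite[Section 5.6]{RS}). Identity \eqref{eq:key} below is an elementary case of the theory of forbidden words developed by Guibas and Odlyzko \cite{GO} and Lind \cite{L}. None of these results is assumed in our proofs.

\subsection{Our Contribution}
We list the opponents of each player in the order in which they are due to move. With this labelling every turn is described by the same matrix, so the determinant splits into $n$ factors, one for each $n$-th root of unity $\omega$. Cramer's rule and a geometric series show that the factor belonging to $\omega$ is
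\begin{equation*}
\frac{r-\omega}{1-\omega/m}, \qquad\text{where } r=1+\frac{m-1}{m^n}.
\end{equation*}
No elimination is needed, and multiplying the factors gives the formula in a shorter form. Separately, we extend the formula to unequal numbers of strategies.

\section{Methods}

\subsection{Notation}
There are $n\geq2$ players, numbered modulo $n$, each with strategy set $M=\{1,\dots,m\}$, where $m\geq2$. The payoffs $u_i(s)$, for all players $i$ and profiles $s\in M^n$, are i.i.d.\ with a continuous distribution. This includes the standard normal payoffs of \cite{WH}. By \emph{frequency} we mean probability in this model.

We write the \emph{environment} of player $i$ in the profile $s$ as the word
\begin{equation*}
s_{-i}:=s_{i+1}s_{i+2}\cdots s_{i+n-1}\in M^{n-1}.
\end{equation*}
The \emph{best response} $b_i(w):=\argmax_{a\in M}u_i(a,w)$ to an environment $w$ is almost surely unique. Different pairs $(i,w)$ involve disjoint sets of payoffs, so the $b_i(w)$ are independent and uniform on $M$.

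\subsection{Games as Graphs}
\label{sec:graphs}
The nodes of the $n$-partite graph of \cite{WH} are the pairs $(i,w)$, meaning that player $i$ is about to move in the environment $w$. A turn deletes the first letter of $w$ and appends the chosen strategy. Thus each node has one outgoing edge, given by the random map
\begin{equation*}
f(i,\,w_1w_2\cdots w_{n-1}):=\bigl(i+1,\;w_2\cdots w_{n-1}\,b_i(w)\bigr).
\end{equation*}
Play from an initial profile $s'$ follows the orbit of $(1,s'_{-1})$ under $f$, and every orbit passes through a node of player $1$. For a profile $s$, let $C_s$ be the set of the $n$ nodes $(i,s_{-i})$. If $s$ is a PSNE, then play settles at $s$ exactly when the orbit meets $C_s$. Hence a game is of Type A with PSNE $s$ if and only if
\begin{equation}
\label{eq:star}
s\text{ is a PSNE}\quad\text{and}\quad\text{every orbit of $f$ meets }C_s. \tag{$\star$}
\end{equation}

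We use three matrices:
\begin{itemize}
\item $S$ is the $n\times n$ cyclic shift, with $S_{i,i+1}=1$ and all other entries $0$.
\item $P$ is the transition matrix of the walk on $M^{n-1}$ that deletes the first letter and appends a uniformly random one (the random walk on the de Bruijn graph).
\item $B$ is $P$ without the row and column of the word $e:=11\cdots1$.
\end{itemize}

\section{Results}

\subsection{Type A games with equal numbers of strategies}
We write $p^1_{n,m}$ for the frequency of Type A games.

\begin{theorem}[Wiese and Heinrich \cite{WH}]
\label{main}
Let $n,m\geq2$ and $r:=1+\frac{m-1}{m^n}$. With i.i.d.\ continuous payoffs, the frequency of $n$-player, $m$-strategy games that are convergent and have exactly one PSNE is
\begin{equation*}
p^1_{n,m}=\frac{r^n-1}{1-m^{-n}}
=r^{n-1}+\frac{m-1}{m-r}\left(\left(\frac rm\right)^{n-1}-1\right).
\end{equation*}
\end{theorem}

The second expression is the one in \cite{WH}. For $n=3$ and $m=2$, the first gives $\frac87\left(\frac{729}{512}-1\right)=\frac{1984}{4096}$, the value reported there. The monotonicity and the limit noted in \cite{WH} follow easily from the first expression.

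\begin{corollary}
\label{cor}
For $n,m\geq2$, the frequency $p^1_{n,m}$ is strictly decreasing in $n$ and in $m$. As $n+m\to\infty$, we have $p^1_{n,m}\sim n(m-1)/m^n\to0$.
\end{corollary}

\subsection{Type A games with unequal numbers of strategies}
All definitions concerning games and their graphs carry over when player $i$ has the strategy set $\{1,\dots,m_i\}$.

\begin{theorem}
\label{unequal}
Let $n\geq2$, let player $i$ have $m_i\geq2$ strategies, and put $q:=m_1\cdots m_n$. With i.i.d.\ continuous payoffs, the frequency of Type A games is
\begin{equation*}
\frac{r_1\cdots r_n-1}{1-1/q},\qquad\text{where } r_i:=1+\frac{m_i-1}{q}.
\end{equation*}
\end{theorem}

This expression is symmetric in $m_1,\dots,m_n$, so it does not depend on the cyclic order in which the players move. For $n=2$ it equals $(m_1+m_2-1)/(m_1m_2)$.

\section{Conclusion}
The formula of Wiese and Heinrich comes from two features of clockwork play: the turns are cyclic, and $n-1$ turns overwrite an environment completely. The first splits the determinant into $n$ factors, and the second evaluates them. Our proof also uses the fact that a single PSNE can be relabelled as $(1,\dots,1)$. With several PSNEs one has to keep track of their relative positions, and we have not treated Type B games.

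\section{Proofs}

\begin{proofof}{Theorem \ref{main}}
\emph{Step 1: the frequency is a determinant.}
The first event in \eqref{eq:star} has probability $m^{-n}$ and depends only on the best responses at nodes in $C_s$. The second depends only on those at nodes outside $C_s$, so the two are independent. Relabelling each player's strategies shows that the probability of the second event is the same for all $s$. Summing over the $m^n$ possible positions of the unique PSNE gives
\begin{equation*}
p^1_{n,m}=\Pr(\text{every orbit of $f$ meets } C),\qquad C:=\{(1,e),\dots,(n,e)\}.
\end{equation*}

Let $F$ be the matrix indexed by the nodes outside $C$ with $F_{xy}=1$ if $f(x)=y$, and $F_{xy}=0$ otherwise. If every orbit meets $C$, then $F$ is nilpotent and $\det(I-F)=1$. If not, then $f$ has a cycle outside $C$. The rows of $I-F$ indexed by this cycle sum to zero, so $\det(I-F)=0$. The rows of $F$ are independent and the determinant is linear in each row. Therefore
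\begin{equation}
\label{eq:det}
p^1_{n,m}=\mathbb{E}\det(I-F)=\det(I-\mathbb{E}F).
\end{equation}

\medskip\noindent
\emph{Step 2: the determinant splits.}
By the definition of $f$, the entry of $\mathbb{E}F$ in row $(i,w)$ and column $(j,w')$ is $S_{ij}B_{ww'}$. That is, $\mathbb{E}F=S\otimes B$. The eigenvalues of $S$ are the $n$ distinct $n$-th roots of unity $\omega$, so $S\otimes B$ is similar to the block diagonal matrix with blocks $\omega B$. Hence
\begin{equation}
\label{eq:prod}
p^1_{n,m}=\prod_{\omega^n=1}\det(I-\omega B).
\end{equation}

\medskip\noindent
\emph{Step 3: the factors.}
After $n-1$ steps of the walk $P$, the word is uniformly distributed whatever the start. So $P^{n-1}$ has rank one, the eigenvalues of the stochastic matrix $P$ are $1,0,\dots,0$, and $\det(I-zP)=1-z$.

Started at $e$, the walk is at $e$ after $t$ steps exactly when the last $\min(t,n-1)$ appended letters are all $1$. So $(P^t)_{ee}=m^{-\min(t,n-1)}$. For $|z|<1$, Cramer's rule for the $(e,e)$ entry of $(I-zP)^{-1}=\sum_{t\geq0}z^tP^t$ now reads
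\begin{equation*}
\frac{\det(I-zB)}{1-z}=\sum_{t\geq0}\frac{z^t}{m^{\min(t,n-1)}}
=\frac{1-(z/m)^{n-1}}{1-z/m}+\frac{(z/m)^{n-1}}{1-z}.
\end{equation*}
Clearing denominators, we get
\begin{equation}
\label{eq:key}
\left(1-\frac zm\right)\det(I-zB)=1-z+\frac{m-1}{m^n}\,z^n.
\end{equation}
Both sides are polynomials, so \eqref{eq:key} holds for all complex $z$. At an $n$-th root of unity $z=\omega$, its right side is $r-\omega$. Since $\prod_{\omega^n=1}(x-\omega y)=x^n-y^n$, equation \eqref{eq:prod} becomes
\begin{equation*}
p^1_{n,m}=\prod_{\omega^n=1}\frac{r-\omega}{1-\omega/m}=\frac{r^n-1}{1-m^{-n}}.
\end{equation*}

Finally, $m-r=(m-1)(1-m^{-n})$, so the second expression in the theorem is
\begin{equation*}
\frac{r^{n-1}\left(1-m^{-n}+m^{1-n}\right)-1}{1-m^{-n}}.
\end{equation*}
The bracket equals $r$, so the two expressions agree. \qed
\end{proofof}

\begin{proofof}{Corollary \ref{cor}}
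As $(r-1)/(1-m^{-n})=(m-1)/(m^n-1)$, Theorem \ref{main} says that
\begin{equation*}
p^1_{n,m}=\frac{1+r+\dots+r^{n-1}}{1+m+\dots+m^{n-1}}.
\end{equation*}
For $n,m\geq2$, the number $r$ decreases in both $n$ and $m$, and $1<r<m$. This gives monotonicity in $m$. The quotient is also the average of the decreasing terms $(r/m)^j$, $0\leq j<n$, with weights $m^j$. Adding the next term lowers this average, and so does decreasing $r$. This gives monotonicity in $n$.

As $n+m\to\infty$, we have $n/m^{n-1}\to0$. The numerator lies between $n$ and $n\exp(n/m^{n-1})$, and the denominator is $(m^n-1)/(m-1)$. The asymptotic statement follows. \qed
\end{proofof}

\begin{proofof}{Theorem \ref{unequal}}
Let $T$ be the transition matrix of the walk on all nodes $(i,w)$ in which the moving player picks a uniformly random strategy. Let $Q$ be $T$ without the rows and columns of $C$. Step 1 above applies with $q$ in place of $m^n$, so by \eqref{eq:det} the frequency is $\det(I-Q)$.

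After $n-1$ or more steps, the walk is uniform on the nodes of the player whose turn it is. Hence, for $t\geq1$, the trace of $T^t$ is $n$ if $n$ divides $t$, and $0$ otherwise. Thus $\tr T^t=\tr S^t$ for all $t\geq1$, and Newton's identities give $\det(I-zT)=\det(I-zS)$.

For $|z|<1$, let $G$ be the $C\times C$ block of $(I-zT)^{-1}$. Jacobi's identity states that, for an invertible matrix $A$, a principal minor of $A^{-1}$ equals the complementary principal minor of $A$ divided by $\det A$. Therefore
\begin{equation}
\label{eq:jacobi}
\det(I-zQ)=\det(I-zS)\det G.
\end{equation}

Put $W:=\diag(1/m_i)\,S$. As before, a walk started in $C$ is in $C$ after $t$ steps exactly when its last $\min(t,n-1)$ choices are all $1$. So the $C\times C$ block of $T^t$ is $W^t$ for $t\leq n-1$, and $S^{t-n+1}W^{n-1}$ for $t\geq n-1$. Summing over $t$,
\begin{equation*}
G=\left(I-(zW)^{n-1}\right)(I-zW)^{-1}+(I-zS)^{-1}(zW)^{n-1}.
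\end{equation*}
Since $SW^{n-1}=\diag(m_i/q)$ and $W^n=I/q$, it follows that
\begin{align*}
(I-zS)\,G\,(I-zW)&=I-zS+z^n(S-W)W^{n-1}\\
&=I-zS+z^n\diag(r_i-1).
\end{align*}
Take determinants, using \eqref{eq:jacobi} and $\det\bigl(\diag(x_i)-\diag(y_i)S\bigr)=\prod_i x_i-\prod_i y_i$. This yields
\begin{equation*}
\left(1-\frac{z^n}{q}\right)\det(I-zQ)=\prod_{i=1}^n\bigl(1+(r_i-1)z^n\bigr)-z^n.
\end{equation*}
Both sides are polynomials, and setting $z=1$ proves the theorem. \qed
\end{proofof}

\end{document}
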